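# Near-Optimal Path Generation with Exact Curvature Guarantees from a Finite Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path generator turns the polygonal route of a planner into a path that a vehicle with a minimum turning radius can follow. Mollification does this from a short window of the route, but it is not guaranteed to stay as close to the route as the best feasible path. We show that nearly the best deviation can be attained online, in every dimension $n\ge2$ and with no steering margin. Take the turning radius as the unit of length, let $0<\varepsilon\le1$, and let the tolerance $\delta$ be at most a small constant times $\varepsilon^3$. If some path of curvature at most one deviates from the route by less than $\delta$, our generator outputs a $C^\infty$ curve of curvature at most one and deviation at most $(1+\varepsilon)\delta$. It previews $O(\varepsilon^{-4})$ turning radii of progress, independently of $\delta$ and of the length of the route. Its cost is linear in the size of the route, with a factor polynomial in $1/\delta$. When no tolerance is given, a variant is within a constant factor of the best deviation on every route, up to any prescribed additive accuracy. Memory is necessary: a rule that only reads a window of width $L$, as a mollifier does, and that respects the curvature bound has worst-case deviation at least of order $\sqrt{\delta/L}$. The main tool is a geometric theorem: of any two sufficiently long and close paths of curvature at most one, at least one can merge into the other without exceeding that bound.

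## I. Introduction

A planner usually describes a mission as a sequence of waypoints, while a car or a fixed-wing aircraft can only follow paths of bounded curvature [3]. Path generation connects the two. A common approach rounds each corner with a spline [4]. González-Calvin, Jiménez and García de Marina [1] convolve the route with a mollifier instead, and a later variant of theirs preserves the waypoints [2]. Their output is smooth and needs only a short piece of the route at a time. The curvature bound of [1] can be prescribed when the corners are far enough apart, and neither work compares the resulting deviation with the smallest possible one.

That comparison decides whether the vehicle fits in its corridor. When the whole environment is known, planar paths of bounded curvature among obstacles can be computed [5], [6], and planar corridors whose width is a large enough multiple of the turning radius can always be traversed [7]. In a narrow corridor that is revealed gradually, a choice made now may rule out every continuation later. Liu and Ozay [8] show that the safety lost by truncating the preview decays exponentially, for stabilizable linear systems with convex constraints and an equilibrium in the interior of those constraints. Here the constraints are not convex, and the best path may use full steering at all times. The vehicle then has no steering left with which to correct an earlier choice, and its linearization can fail to be controllable.

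In this paper we prove that a finite preview suffices nevertheless. Lengths are measured in turning radii. For a tolerance $\delta\le c\varepsilon^3$ that exceeds the best deviation, a preview of $O(\varepsilon^{-4})$ yields deviation $(1+\varepsilon)\delta$ with no increase of the curvature bound (Theorem 1). The waypoints may be arbitrarily dense and the corners arbitrarily sharp. Without a given tolerance, a constant preview yields a constant factor on every route, up to a prescribed additive accuracy (Theorem 3). These generators remember where they have put the vehicle. A rule without memory, linear or not, needs a window of order at least $1/\delta$ even for a constant factor (Theorem 4).

The proof has two parts. First, although a path cannot always merge into a nearby path, one of the two can always merge into the other (Theorem 2). Second, this makes the candidate paths into a tournament. A variant of Landau's theorem on kings [9] then selects a candidate from which all the others remain reachable.

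Section II fixes the notation, and Section III states the problem and its solution. Section IV proves the merging theorem, and Section V builds the generator. Section VI compares it with window rules, and Section VII concludes.

## II. Notation

The dimension $n\ge2$ is fixed, and $|\cdot|$ is the Euclidean norm. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $n$ and may change from line to line. A hypothesis such as $\delta\le c$ means that $\delta$ is below a sufficiently small constant. We write $\psi^\pm=\max\{\pm\psi,0\}$. Derivatives of Lipschitz functions are taken almost everywhere.

**Definition 1 (Admissible path).** A path $\Gamma:[t_0,t_1]\to\mathbb R^n$ is *admissible* if $\Gamma=\gamma\circ\ell$, where $\gamma$ is a unit-speed curve with $1$-Lipschitz derivative and $\ell$ is continuous and nondecreasing. Its *heading* is $T=\gamma'\circ\ell$, its *pose* is $(\Gamma,T)$, and its *chord* is $\Gamma(t_1)-\Gamma(t_0)$. $\square$

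Admissible paths that meet at a common pose can be concatenated. We use three elementary facts. First, if $V$ is Lipschitz and nowhere zero and $\rho$ is measurable, positive and bounded, then
$$\rho\ge |V'|/|V|^2\quad\Longrightarrow\quad s\mapsto\int_0^s\rho V\ \text{ is admissible, with heading }V/|V|.\tag{1}$$
Second, projecting on the heading at the midpoint gives the classical bound
$$|\text{chord}|\ge2\sin(\ell/2)\quad\text{for an admissible path of length }\ell\le2\pi.\tag{2}$$
Third, if two admissible paths satisfy $|\Gamma_1-\Gamma_2|\le r$, their lengths satisfy
$$\ell_1\le\ell_2+r(2+\ell_1).\tag{3}$$
To see this, write $\ell_1=\int T_1\cdot d\Gamma_2+\int T_1\cdot d(\Gamma_1-\Gamma_2)$ and integrate the last term by parts; compare [10].

## III. Path generation without steering margin

### A. Requirements

**Definition 2 (Route).** A *route* is a continuous piecewise affine map $f:[0,t_f]\to\mathbb R^n$ with $t_f\ge1$ such that, for every integer $k$ and whenever the terms are defined,
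$$|f(k+1)-f(k)|\ge\tfrac12,\qquad |f(t)-f(k)|\le\tfrac32\quad(k\le t\le k+1).$$
The *deviation* of a path $\Gamma$ is $\sup_t|\Gamma(t)-f(t)|$. Its infimum over admissible paths is $\Delta(f)$. $\square$

The two inequalities only normalize the parameter. They can be arranged online, by advancing to the next integer whenever the polygonal line reaches distance one from the last integer point. One unit of parameter thus represents about one turning radius of progress. An admissible path of deviation at most $1/20$ has length at least $1/4$ on each $[k,k+1]$. Since the timing $\ell$ is free, $\Delta(f)$ is the Fréchet distance from $f$ to the curves of curvature at most one.

**Definition 3 (Generator).** A *generator* assigns an admissible path $\Gamma$ on $[0,t_f]$ to each route in a given class. It has *preview* $L$ if $\Gamma|_{[0,t]}$ is determined by the part of $f$ in $[0,t+L]$. It is a *window generator of width* $L$ if $\Gamma(t)$ is determined by $t$ and the part of $f$ in $[t-L,t+L]$. $\square$

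**Problem 1.** Given a tolerance $\delta$, find a generator for the routes with $\Delta(f)<\delta$ whose output is smooth, whose deviation is close to $\delta$, and whose preview depends neither on $\delta$ nor on the route. $\square$

### B. A finite preview suffices

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0<\delta\le c\varepsilon^3$. There is a generator with preview $L\le C\varepsilon^{-4}$ for which the following statements hold.*

1. *On every route with $\Delta(f)<\delta$, its output traces a $C^\infty$ curve of curvature at most one and has deviation at most $(1+\varepsilon)\delta$.*
2. *On any other route it either does the same or stops early, with the same guarantees until it stops.*
3. *On a route with $p$ waypoints it uses at most $(p+t_f)\delta^{-C}$ elementary real operations and one-dimensional quadratures.*

The proof is in Section V. The following example shows the obstacle.

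**Example 1 (Slalom).** Let $S$ be the planar unit-speed curve that, during $[k\pi,(k+1)\pi]$, follows a unit semicircle from $2ke_1$ to $(2k+2)e_1$, alternately above and below the axis. Each semicircle attains equality in (2). A vehicle that stays within $r$ of $S$ can therefore shift backwards along $e_1$ by only $O(r^2)$ per semicircle, as we show in Section VI. In particular, it cannot pass from $S$ to $S-\delta e_1$ in bounded length with deviation $O(\delta)$. $\square$

## IV. Key properties of admissible paths

### A. Moving the endpoint

Any small displacement is possible at a square-root price.

**Lemma 1.** *There is a constant $\Lambda_1$ with the following property. Let $\Gamma$ be admissible with length at least $\Lambda_1$, and let $|x|\le c$. Then some admissible $\tilde\Gamma$ on the same interval has the same initial pose and final heading, has its final point moved by $x$, and satisfies $|\tilde\Gamma-\Gamma|\le C|x|^{1/2}$.*

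*Proof.* Put $b=|x|^{1/2}$, $\Lambda=30(4n+5)$ and $\Lambda_1=(n+1)\Lambda$. We may assume unit speed and length $\Lambda_1$, since the rest of the path can be translated. Cut the path into $n+1$ arcs of length $\Lambda$.

Consider one arc, defined on $[0,\Lambda]$, with heading $T$ and chord $D$. Let $J$ generate the rotations of a plane containing $D$, so that $J$ is skew, $\|J\|=1$ and $J^2D=-D$. With $w(s)=\min\{1,s,\Lambda-s\}$ and $|\alpha|\le b$, set
$$V=e^{\alpha wJ}T,\qquad \rho=1+\alpha w'\,(T'\cdot JT)+\tfrac12\alpha^2w'^2 .$$
Then $|V|=1$ and $|V'|\le\frac12(1+|T'+\alpha w'JT|^2)\le\rho$, so (1) applies. The new chord is
$$D+\alpha v+\alpha^2\int_0^\Lambda\Big(\tfrac12w^2J^2T+ww'(T'\cdot JT)JT+\tfrac12w'^2T\Big)+O(b^3),$$
where $v=\int\big(wJT+w'(T'\cdot JT)T\big)$. The coefficient of $\alpha^2$ is within $3$ of $-D/2$. After a dilation by $1+\alpha^2/2$, the arc has its original end headings, curvature at most $(1+\alpha^2/2)^{-1}$, and chord within $4b^2$ of $D+\alpha v$.

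The vectors $v_0,\dots,v_n$ of the arcs are linearly dependent. Choose amplitudes with $\sum\alpha_iv_i=0$ and $\max|\alpha_i|=b$, and concatenate the deformed arcs. The final point must still be moved by a vector $y$ with $|y|\le(4n+5)b^2$.

Take an arc with $|\alpha_i|=b$, parametrized by its arc length $s\in[0,\Lambda']$, where $\Lambda'\ge\Lambda/2$. Add $\zeta(s/\Lambda')y$ to it, with $\zeta(r)=3r^2-2r^3$, and translate the later arcs by $y$. The first two derivatives of the added term are at most $3|y|/\Lambda\le b^2/10$. The curvature of this arc is therefore at most
$$\frac{(1+b^2/2)^{-1}+b^2/10}{(1-b^2/10)^2}\le1 .$$
Every point has moved by $O(b)$. $\blacksquare$

### B. Blending two paths

For the rest of this section, $\Gamma_-$ and $\Gamma_+$ are admissible paths on a common interval, with $|\Gamma_+-\Gamma_-|\le2\delta$ and $\delta\le c$.

Cut the interval at times when the mean of the two lengths is an integer, and disregard the last incomplete piece. By (3), the lengths on the $k$th piece are $1\pm\nu_k$ with $|\nu_k|\le4\delta$. Reparametrize both pieces at constant speed over $[k,k+1]$. We obtain curves $\gamma_\pm(s)$ with headings $T_\pm(s)$ such that
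$$\gamma_\pm'=(1\pm\nu)T_\pm,\qquad|T_\pm'|\le1\pm\nu,$$
where $\nu=\nu_k$ on $[k,k+1]$. Moreover $\Gamma_\pm(t)=\gamma_\pm(s_\pm(t))$, with $s_\pm$ continuous and nondecreasing, and (3) gives $|s_+-s_-|\le C\delta$.

Define $m,d,U,\theta$ by $\gamma_\pm=m\pm d$ and $T_\pm=U\pm\theta$. Then
$$m'=U+\nu\theta,\qquad d'=\theta+\nu U,\qquad |U'|\le1,\qquad|\theta'|\le1,\tag{4}$$
and for every interval $I$ of length at most $30$,
$$d=O(\delta),\qquad\int_I\theta=O(\delta),\qquad\theta=O(\sqrt\delta).\tag{5}$$
The last bound follows by averaging $\theta$ over an interval of length $\sqrt\delta$.

For a function $\mu(s)\in[-1,1]$, put
$$W=U+\mu\theta,\qquad A=U'+\mu\theta',\qquad q=1-\mu^2 .$$
These are convex combinations of $T_\pm$ and of $T_\pm'$ with weights $(1\pm\mu)/2$, so
$$|W|^2=1-q|\theta|^2,\qquad|A|^2\le1+2\mu\nu+\nu^2-q|\theta'|^2.\tag{6}$$

We will approximate the blend $m+\mu d$ by an admissible path. The next lemma returns it to the original parameter.

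**Lemma 2 (Timing).** *If $\mu$ is $1$-Lipschitz, there is a continuous nondecreasing $s(t)$ between $s_-(t)$ and $s_+(t)$ such that $(m+\mu d)(s(t))$ is within $C\delta^{3/2}$ of the segment $[\Gamma_-(t),\Gamma_+(t)]$.*

*Proof.* Let $\lambda_\pm=(1\pm\mu)/2$, and define $s(t)$ by $s=\sum_\pm\lambda_\pm(s)s_\pm(t)$. The right side is a contraction in $s$, and it is continuous and nondecreasing in $t$. Its fixed point is therefore continuous and nondecreasing. By (5),
$$\gamma_\pm(s_\pm)-\gamma_\pm(s)=(s_\pm-s)U(s)+O(\delta^{3/2}).$$
On averaging with weights $\lambda_\pm(s)$, the linear terms cancel. $\blacksquare$

A *block* is an interval of length $30$ with integer endpoints. Fix one and translate it to $[0,30]$. Integrals without limits are over this block. Let
$$w(s)=\min\{1,s,30-s\},\qquad\beta=w/29,$$
so that $\int\beta=1$. Fix a step $0<h\le2$ and assume $\delta\le ch^2$.

A *profile of type* $\tau\in\{-1,0,1\}$ is a function $\mu(s)=\mu_0+\tau h\int_0^s\beta$ with values in $[-1,1]$. For $\tau=0$ we also require $|\mu_0|\le1-h$. Every profile satisfies
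$$q\ge1-|\mu|\ge hw^2/58.\tag{7}$$

We need two auxiliary constructions, neither of which depends on the profile. First, let $\hat\theta=\int\beta\theta$ and
$$u_*(s)=-h\int_0^s\beta(\theta-\hat\theta),\qquad z_*=h\beta\hat\theta .$$
The function $u_*$ vanishes at both ends. Integration by parts from the nearer end, with (5), gives
$$|u_*|+|z_*|\le Ch\delta w.\tag{8}$$

Second, let $\bar\theta=O(\delta)$ be the mean of $\theta$ on the block, and put $G(s)=\int_0^s(\theta-\bar\theta)$ and $H=|G|^2$. Then $H$ and $H'$ vanish at both ends, and
$$H=O(\delta^2),\qquad H'=O(\delta^{3/2}),\qquad H''=2|\theta-\bar\theta|^2+2G\cdot\theta'=O(\delta).$$
Since $G=O(\delta)$, Young's inequality gives
$$|\theta|^2\le H''+|\theta'|^2/6+C\delta^2.\tag{9}$$

For vector functions $u,z$ on the block, define the linear expressions
$$R_\mu(u,z)=A\cdot z-2W\cdot u,\qquad B_\mu(u,z)=\int\big(u+R_\mu(u,z)W\big).$$
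We write $R_0,B_0$ when $\mu\equiv0$. A *correction* is a pair $(v,y)$ in which $v$ is a $1$-Lipschitz vector function vanishing at both ends and $y$ is a measurable scalar function with $-w|\theta'|\le y\le1$. The displacements
$$X=B_\mu(v,v')+\int yW$$
of all corrections form a bounded convex set $\mathcal X_\mu$. Finally, let
$$E_\mu=\tau\Big(B_\mu(u_*,z_*)-h\int\beta d\Big)+\int qH''W.$$

**Lemma 3 (Blending).** *Let $\mu$ be a profile, $0\le a\le\delta$ and $X\in\mathcal X_\mu$. There is an admissible path $P$ on the block, with heading $W/|W|$ at both ends, such that $e=P-m-\mu d$ satisfies*
$$e(0)=0,\qquad|e|\le C(h\delta+a),\qquad e(30)=E_\mu+aX+O(\delta^2/h).$$

*Proof.* Let $(v,y)$ produce $X$, and set
$$u=\tau u_*+av,\qquad z=\tau z_*+av',\qquad V=W+u.$$
Then $u,z=O(\delta)$ and $V'=A+z$. From (5), (6) and $|V'|\le(1+|V'|^2)/2$ we get
$$|V'|\le1+\mu\nu+A\cdot z-\tfrac12q|\theta'|^2+C\delta^2,$$
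$$|V|^{-2}=1+q|\theta|^2-2W\cdot u+O(\delta^2).$$
The last quantity is at least $2/3$. Multiplying and using (9),
$$|V'|/|V|^2\le1+\mu\nu+R_\mu(u,z)+qH''-\tfrac16q|\theta'|^2+C\delta^2 .$$
By (7), $ay\ge-aw|\theta'|\ge-\frac16q|\theta'|^2-C\delta^2/h$. Thus, for a large constant $C_0$,
$$\rho=1+\mu\nu+R_\mu(u,z)+qH''+ay+C_0\delta^2/h=1+O(\delta)$$
satisfies (1). Let $P(s)=(m+\mu d)(0)+\int_0^s\rho V$. By (4),
$$e'=u+R_\mu(u,z)W+ayW-\mu'd+qH''W-q\nu\theta+O(\delta^2/h).$$
The first four terms are $O(h\delta+a)$. Integration by parts gives $\int_0^sqH''W=O(\delta^{3/2})$. Applied on each unit interval with (5), it also gives $\int_0^sq\nu\theta=O(\delta^2)$. Both estimates on $e$ follow, since $\delta\le h^2$. $\blacksquare$

**Remark 1.** Take $h=2$, $\mu_0=-1$, $\tau=1$ and $a=0$, and apply Lemma 2. Within one block, an admissible path passes from $\Gamma_-$ to a translate $\Gamma_++x$ with $|x|\le C\delta$, and stays within $C\delta$ of both paths. Example 1 shows that the offset $x$ cannot always be removed at this cost.

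### C. The direction of the blend

We want to cancel $E_\mu$ with a correction. For a unit vector $F$, write $\psi=F\cdot W$. The largest displacement available in the direction $-F$ is
$$\sigma_\mu(F):=\sup_{X\in\mathcal X_\mu}(-F\cdot X)=\sup_v|F\cdot B_\mu(v,v')|+\int\psi^-+\int w\psi^+|\theta'|.\tag{10}$$
When it is small, $\psi$ almost solves a differential equation. This is a quantitative form of the abnormal case of the maximum principle, whose extremals in space were studied by Sussmann [11]. Let
$$\chi(s)=\min\{1,s-1,29-s\}^+,\qquad D=\int\chi U.$$

**Lemma 4.** *Let $\mu$ be a profile, $|F|=1$ and $\sigma=\sigma_\mu(F)$. The following statements hold.*

1. *If $|u|,|z|\le w$, then $|F\cdot B_\mu(u,z)-F\cdot B_0(u,z)|\le C(\sigma+\delta)$.*
2. *$\left|\int qH''\psi\right|\le C(\delta^2+\delta^{3/2}\sigma^{1/2})$.*
3. *If $\sigma\le c$, then $F\cdot D\ge10$.*

*Proof.* Put $\Theta=\int w|\theta|=O(\sqrt\delta)$ and $\omega=\sigma+\delta+\Theta$. The difference in statement 1 is the integral of $\psi(R_\mu-R_0)+\mu(F\cdot\theta)R_0$. It is bounded by
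$$\int w\big(|\psi||\theta'|+5|\theta|\big)\le\sigma+5\Theta .$$
So statement 1 follows from
$$\Theta\le C(\sigma+\delta).\tag{11}$$
If $\sigma$ exceeds a fixed constant, then (11) is immediate and statement 2 follows by integrating by parts once. We may therefore assume that $\omega$ is small. Note that $|\psi|\le1$ and $|\psi'|\le2$.

*Step 1: an equation for $Z=\psi^2$.* Take $v=\phi F$ in (10), where $\phi$ is a scalar $1$-Lipschitz function vanishing at both ends. Since $F\cdot A=\psi'-\mu'F\cdot\theta$ and $|\mu'|\le w$,
$$\Big|\int\phi(2-4Z)+\phi'Z'\Big|\le2\omega .$$
With $Y(s)=\int_0^s(2-4Z)$, this integral equals $\int\phi'(Z'-Y)$. Here $\phi'$ is any function of mean zero bounded by one. Hence $\|Z'-Y-k\|_1\le4\omega$ for some constant $k$. By Gronwall's inequality, the solution of $Z_0''=2-4Z_0$ with $Z_0(0)=Z(0)$ and $Z_0'(0)=k$ satisfies
$$\|Z-Z_0\|_\infty+\|Z'-Z_0'\|_1\le C\omega.\tag{12}$$
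For some $\alpha\ge0$ and $s_0$, it has the form
$$Z_0=(\tfrac12-\alpha)\cos^2(s-s_0)+(\tfrac12+\alpha)\sin^2(s-s_0).$$
As $Z\ge0$, we have $\alpha\le\frac12+C\omega$. Lowering $\alpha$ by $O(\omega)$ preserves (12), so we may assume $\alpha<\frac12$.

The function $\psi_0=\sqrt{Z_0}$ satisfies $\psi_0\le1$, $|\psi_0'|\le1$ and $\psi_0''+\psi_0=(\frac14-\alpha^2)\psi_0^{-3}\ge0$. Therefore
$$\|\psi_0''\|_1\le\int(\psi_0''+2\psi_0)\le C.\tag{13}$$

*Step 2: comparison of $\psi$ and $\psi_0$.* Since $\int\psi^-\le\omega$ and $|\psi'|\le2$, we have $\psi\ge-2\sqrt\omega$. With (12), this gives $\|\psi-\psi_0\|_\infty\le C\sqrt\omega$. Statement 3 follows, because $F\cdot U=\psi+O(\sqrt\delta)$ and $\int\chi\psi_0\ge\int_2^{28}Z_0\ge12$.

Let $\Omega$ be the part of the block where $|\sin(s-s_0)|\ge C_1\sqrt\omega$, with $C_1$ a large constant. It consists of boundedly many intervals, and its complement has measure $O(\sqrt\omega)$. On $\Omega$, (12) gives $Z\ge\frac14\sin^2(s-s_0)$. The lower bound on $\psi$ excludes the negative root, so
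$$\psi\ge\tfrac12|\sin(s-s_0)|\quad\text{on }\Omega.\tag{14}$$
On $\Omega$ we also have $|\psi-\psi_0|\le C\omega/\psi$ and
$$\psi'-\psi_0'=\frac{Z'-Z_0'}{2\psi}+\psi_0'\,\frac{\psi_0-\psi}{\psi}.$$
By (12) and (14), both terms have $L^1(\Omega)$ norm $O(\sqrt\omega)$. Outside $\Omega$ the derivatives are bounded. Thus
$$\|\psi'-\psi_0'\|_1\le C\sqrt\omega.\tag{15}$$

*Step 3: proof of (11).* On any interval $Q$, comparing $\theta$ with its mean gives
$$\int_Q|\theta|\le\Big|\int_Q\theta\Big|+2\int_Q\operatorname{dist}(s,\partial Q)\,|\theta'| .$$
Let $I$ be a subinterval of the block. On each component $Q$ of $I\cap\Omega$, (14) gives $\operatorname{dist}(s,\partial Q)\le C\psi$. Using (5) on these components and on $I\setminus\Omega$, we obtain
$$\int_I|\theta|\le C\delta+C\int_I\psi^+|\theta'|+C\sqrt{\delta\omega}.$$
Take $I=[r,30-r]$ and integrate over $r\in[0,1]$. This yields
$$\Theta\le C(\delta+\sigma)+C\sqrt{\delta\omega}\le C(\delta+\sigma)+\omega/2,$$
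which proves (11). In particular $\omega\le C(\sigma+\delta)$.

*Step 4: statement 2.* Integrating by parts,
$$\int qH''\psi=-\int(q'\psi+q\psi_0')H'-\int q(\psi'-\psi_0')H' .$$
By (13), $q'\psi+q\psi_0'$ has total variation $O(1)$, so the first integral is $O(\|H\|_\infty)=O(\delta^2)$. By (15), the second is $O(\delta^{3/2}\sqrt\omega)$. $\blacksquare$

The next lemma says that no block can obstruct both directions.

**Lemma 5.** *There are constants $K,M$ with the following property. Call a profile* correctable *if*
$$\operatorname{dist}(0,\,E_\mu+Kh\delta\,\mathcal X_\mu)\le M\delta^2/h .$$
*Then all profiles of type $0$ are correctable. Moreover, either all profiles of type $1$ are correctable or all profiles of type $-1$ are.*

*Proof.* Suppose that a profile $\mu$ of type $\tau$ is not correctable. By convex separation, there is a unit vector $F$ such that, with $\sigma=\sigma_\mu(F)$,
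$$F\cdot E_\mu>Kh\delta\sigma+M\delta^2/h .$$
The vector $E_*=B_0(u_*,z_*)-h\int\beta d$ is $O(h\delta)$ and does not depend on the profile. Lemma 4, together with (8) and $\delta^{3/2}\sigma^{1/2}\le h\delta\sigma+\delta^2/h$, gives
$$F\cdot E_\mu\le\tau F\cdot E_*+C(h\delta\sigma+\delta^2/h).$$
For large $K$ and $M$ we conclude that
$$\tau F\cdot E_*>\tfrac12Kh\delta\sigma+\tfrac12M\delta^2/h.\tag{16}$$
Hence $\tau\ne0$ and $\sigma\le C/K$.

Suppose now that profiles of both types $\pm1$ fail, with vectors $F_\pm$ and values $\sigma_\pm$. We show that $F_+$ and $F_-$ are close. For a skew matrix $J$ with $\|J\|\le1$, let $v=\chi JU$. Then $|v|,|v'|\le2w$ and
$$B_0(v,v')=JD+b_J,\qquad b_J=\int\chi'(U'\cdot JU)\,U,\qquad|b_J|\le2 .$$
By (10) and statement 1 of Lemma 4,
$$|F_\pm\cdot(JD+b_J)|\le C(\sigma_\pm+\delta).\tag{17}$$
For large $K$, the right side is at most one, and statement 3 gives $F_\pm\cdot D\ge10$.

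Let $\perp$ denote the component orthogonal to $D$. For any vector $x$ we can choose $J$ with $x\cdot JD=|D||x^\perp|$. Choosing $x=F_\pm$ in (17) gives $|F_\pm^\perp|\le3/10$. So both vectors lie in a cap around $D/|D|$ on which $|F_+-F_-|\le2|(F_+-F_-)^\perp|$. Choosing $x=F_+-F_-$ then gives
$$5|F_+-F_-|\le|D||x^\perp|\le2|F_+-F_-|+C(\sigma_++\sigma_-+\delta).$$
Consequently $(F_+-F_-)\cdot E_*\le Ch\delta(\sigma_++\sigma_-+\delta)$, with $C$ independent of $K$ and $M$. For large $K$ and $M$, this contradicts the sum of the two inequalities (16). $\blacksquare$

### D. Merging

We can now prove the main geometric result.

**Theorem 2 (Merging).** *Let $0<\varepsilon\le1$ and $0<\delta\le c\varepsilon^3$. Let $\Gamma_-,\Gamma_+$ be admissible paths on a common interval, with lengths at least $C\varepsilon^{-4}$ and $|\Gamma_+-\Gamma_-|\le2\delta$. Then there is an admissible path $\Gamma$ on that interval with the initial pose of one of them and the final pose of the other, such that*
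$$\operatorname{dist}\big(\Gamma(t),[\Gamma_-(t),\Gamma_+(t)]\big)\le\varepsilon\delta\quad\text{for all }t.$$

*Proof.* Let $N_0$ be an integer equal to a large constant times $1/\varepsilon$, rounded up, and let $h=2/N_0$. We may assume $Kh\le1$ and $\delta\le ch^3$.

Among the first $2N_0$ blocks, at least $N_0$ satisfy the same alternative in Lemma 5. Suppose it is type $1$; the other case is the same with $\mu$ decreasing from $1$ to $-1$. Let $\mu$ start at $-1$, increase by $h$ on each of $N_0$ such blocks, and stay constant on the other blocks. It ends at $1$.

On a block where $\mu\equiv\pm1$, follow $\gamma_\pm$. On every other block the profile is correctable. There Lemma 3, with $a=Kh\delta$ and a suitable $X$, gives a path with $|e|\le Ch\delta$ and $|e(30)|\le C\delta^2/h$.

The headings agree at the junctions, so we can translate these paths and concatenate them. The accumulated translation is always at most $C\delta^2/h^2\le Ch\delta$. Apply the timing of Lemma 2. The resulting path stays within $Ch\delta$ of the required segment, and it ends on a translate $\Gamma_++x$ with $|x|\le C\delta^2/h^2$.

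Follow this translate, and remove $x$ in $\lceil h^{-4}\rceil$ equal parts by applying Lemma 1 on consecutive arcs of length $\Lambda_1$. Each part has norm at most $Ch^2\delta^2$, so it causes an excursion of at most $Ch\delta$. After that, follow $\Gamma_+$. The length used is $O(h^{-4})$, and $Ch\le\varepsilon$ by the choice of $N_0$. $\blacksquare$

## V. Deviation guarantees from a stream of waypoints

### A. Keeping every option open

Landau [9] proved that every tournament has a vertex that reaches all others in at most two steps. We need a version in which the two steps use different tournaments.

**Lemma 6.** *Let $\to_1$ and $\to_2$ be relations on a finite nonempty set. Suppose that, for each $i$ and all elements $g,g'$, possibly equal, $g\to_ig'$ or $g'\to_ig$. Then there is an element $g$ such that every $g''$ satisfies $g\to_1g'\to_2g''$ for some $g'$.*

*Proof.* Otherwise, choose for each $g$ an element $\pi(g)$ that it does not reach. The map $\pi$ has a cycle $\mathcal C$, of size $k$ say. For $g\in\mathcal C$, the sets
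$$\{g'\in\mathcal C:g\to_1g'\}\quad\text{and}\quad\{g'\in\mathcal C:g'\to_2\pi(g)\}$$
are disjoint. The sum of their sizes over $g\in\mathcal C$ is thus at most $k^2$. Since $\pi$ permutes $\mathcal C$, this sum counts the related pairs in $\mathcal C^2$ for both relations. Each relation has at least $k(k+1)/2$ such pairs, a contradiction. $\blacksquare$

### B. A finite model

We search a lattice of poses, following a standard idea in motion planning [12], [13]. Lemma 1 removes the discretization error without relaxing the curvature bound.

Fix $0<\eta\le c$. Take a grid of poses with a rounding map $\xi\mapsto[\xi]$ that fixes the grid and changes positions and heading angles by at most $\eta^2$. We can arrange that at most $\eta^{-C}$ grid poses lie over any unit ball. A *move* is a pair of grid poses $(x,T)$, $(x',T')$ such that $\ell=|x'-x|$ satisfies
$$\eta/2\le\ell\le3\eta,\qquad|x'-x-\ell T|\le10\eta^2,\qquad\angle(T,T')\le\ell+10\eta^2 .$$

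Let $N\ge4\Lambda_1$ be an even integer, and assume for now that $t_f\ge N$. Divide $[0,t_f]$ into *stages* of length $N$, except that the last has length in $[N,2N)$. Sample each stage at times $t^0<\dots<t^k$. These include its endpoints, the integers and the waypoints, and $f$ moves by at most $\eta$ between samples.

For $r\le1/20$, form a directed graph whose nodes are the pairs $(i,\xi)$ with $\xi$ a grid pose positioned within $r$ of $f(t^i)$. An edge either increases $i$ by one or applies a move to $\xi$. Write $\xi\Rightarrow_r\xi'$ if there is a walk from $(0,\xi)$ to $(k,\xi')$.

**Lemma 7.** *The following statements hold on each stage.*

1. *If an admissible path joins poses $\xi,\xi'$ with deviation at most $r-4\eta$, then $[\xi]\Rightarrow_r[\xi']$.*
2. *If $\xi\Rightarrow_r\xi'$, then an admissible path of curvature at most $1-\eta$ joins $\xi$ to $\xi'$ exactly, with deviation at most $r+C\sqrt\eta$.*

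*Proof.* For statement 1, cut the path into arcs of lengths in $[\eta,2\eta]$ and round their end poses. By Taylor's formula, consecutive rounded poses form moves. As $t$ increases, record the last sample and the last cut point passed. Their positions differ by at most $(r-4\eta)+\eta+2\eta+\eta^2\le r$, so this record is a walk.

For statement 2, the moves of the walk have total length at least $N/4\ge\Lambda_1$, by Definition 2. Group them into runs of length between $\Lambda_1$ and $3\Lambda_1$. In each run, interpolate the headings along great circles, allotting arc length $\ell+10\eta^2$ to a move of length $\ell$, and integrate from the first position. The resulting path is admissible. Each move adds a position error $O(\eta^2)$, so the path follows the positions of the run within $O(\eta)$.

Let $D$ be the difference of the end positions of the run. Use Lemma 1 to change the chord of the path to $(1-\eta)D$, and then dilate by $(1-\eta)^{-1}$ about the first position. This moves points by $O(\sqrt\eta)$ and gives the required end poses and curvature.

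Finally, traverse the moves made at index $i$ during $[t^i,t^{i+1}]$, appending those at index $k$ to the last interval. The timing adds $O(\eta)$ to the deviation. $\blacksquare$

We call the path in statement 2 a *realization*.

### C. The case of a known tolerance

*Proof of Theorem 1.* Put
$$\delta'=\varepsilon\delta/6,\qquad r_1=\delta+\delta',\qquad r_2=\delta+4\delta' .$$
Take $\eta=c\delta'^2$, so that both errors in Lemma 7 are at most $\delta'$. Take $N=O(\varepsilon^{-4})$ so large that Theorem 2, with parameters $\varepsilon/12$ and $2\delta$, applies to paths of length at least $N/8$.

*The rule.* Let $\mathcal Y_0$ be the set of grid poses within $r_2$ of $f(0)$. Given a set $\mathcal Y_j$ of candidate poses at the start of stage $j$, proceed as follows, using the graphs of that stage.

1. Compute $\mathcal Z_j=\{\xi':\xi\Rightarrow_{r_1}\xi'\text{ for some }\xi\in\mathcal Y_j\}$. Stop if it is empty.
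2. Choose $\xi_j\in\mathcal Y_j$ such that $\xi_j\Rightarrow_{r_2}\xi'$ for every $\xi'\in\mathcal Z_j$.
3. Set $\mathcal Y_{j+1}=\{\xi':\xi_j\Rightarrow_{r_2}\xi'\}$.

The path on stage $j$ is a realization of $\xi_j\Rightarrow_{r_2}\xi_{j+1}$. On the last stage processed, it ends at any pose of $\mathcal Y_{j+1}$. Earlier stages influence later decisions only through the single pose $\xi_j$.

*The choice in step 2 exists.* Take one realization for each pair $\xi\Rightarrow_{r_1}\xi'$ with $\xi\in\mathcal Y_j$. This is a finite nonempty family of paths with deviation at most $\delta+2\delta'\le2\delta$.

Split the stage after its first $N/2$ units. Write $g\to_ig'$ if, on the $i$th part, an admissible path of deviation at most $\delta+3\delta'$ starts at the pose of $g$ and ends at the pose of $g'$. Balls around $f(t)$ are convex, so Theorem 2 shows that these relations satisfy the hypothesis of Lemma 6.

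Let $g$ be given by that lemma. Its initial pose is joined to every pose of $\mathcal Z_j$ with deviation at most $\delta+3\delta'$. By statement 1 of Lemma 7, that initial pose is a valid $\xi_j$.

*The rule does not stop if $\Delta(f)<\delta$.* Fix an admissible path of deviation at most $\delta$ on the whole route, and let $\xi_j^*$ be its rounded pose at the start of stage $j$. We have $\xi_0^*\in\mathcal Y_0$, and Lemma 7 gives $\xi_j^*\Rightarrow_{r_1}\xi_{j+1}^*$. If $\xi_j^*\in\mathcal Y_j$, then
$$\xi_{j+1}^*\in\mathcal Z_j\subset\mathcal Y_{j+1}.$$
By induction, no $\mathcal Z_j$ is empty.

*Short routes.* If $t_f<N$, search once for a walk of radius $r_1$ on the whole route and realize it. If the walk is shorter than $\Lambda_1$, omit the use of Lemma 1, since no final pose is prescribed.

*Smoothness.* The concatenated path $\gamma\circ\ell$ has curvature at most $1-\eta$ and deviation at most $\delta+5\delta'$. Extend $\gamma$ by tangent rays and output $(\gamma*\varphi_\eta)\circ\ell$, where $\varphi_\eta$ is a nonnegative mollifier supported in $[-\eta,\eta]$, as in [1]. The mollified curve is $C^\infty$, has speed at least $\cos\eta$, and has acceleration at most $1-\eta\le\cos^2\eta$. Its curvature is therefore at most one. Points move by at most $\eta\le\delta'$, so the deviation is at most $(1+\varepsilon)\delta$.

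*Preview and cost.* The mollified output on stage $j$ needs no pose beyond $\xi_{j+2}$, so a preview of $4N$ suffices. There are $O((p+t_f)/\eta)$ samples, each with at most $\eta^{-C}$ nodes and edges. One graph search from each starting pose computes the relations and the walks. Each run is then realized by the explicit formulas of Lemma 1. Since $\eta\ge\delta^C$, statement 3 follows. $\blacksquare$

### D. The general case

The tolerance need not be known, or small, if a constant factor is acceptable.

**Theorem 3.** *For every $\delta_0>0$ there is a generator with preview at most $C$ whose deviation on every route is at most $C\max\{\Delta(f),\delta_0\}$. The constants do not depend on $\delta_0$.*

*Proof.* Run in parallel the generators of Theorem 1 with $\varepsilon=1$ and tolerances $\delta_k=2^k\delta_0\le c$. Divide the parameter interval into periods of length $200$. For period $i$, let $k_i$ be the smallest index whose output continues through period $i+1$, or to the end of the route. The sequence $k_i$ is nondecreasing and is known with bounded preview. If $k_i>0$, then generator $k_i-1$ stops, so $\delta_{k_i}\le2\Delta(f)$.

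Follow a translate of output $k_i$, starting with zero translation. If $k_i>k_{i-1}$, then period $i$ is complete and both outputs exist on it, with length at least $50$. Remark 1 passes from one to the other and adds $O(\delta_{k_i})$ to the translation. The translations sum geometrically, so the deviation during period $i$ is $O(\delta_{k_i})$.

If at some point no index is available, then $\max\{\Delta(f),\delta_0\}\ge c$, and a bounded deviation suffices from then on. Drive to each next integer point of the route by going straight for a fixed large distance, turning on a unit circle until facing that point, and going straight to it. $\blacksquare$

## VI. Comparison with window generators

Convolution with a kernel supported in $[-L,L]$ reads only a window of the route. The same is true of the operator in [2], and of nonlinear rules that adapt the kernel to the part of the route they see. The next theorem applies to every such rule that guarantees the curvature bound.

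**Theorem 4.** *Let $0<\delta\le c$ and $L\ge1$, and consider the routes with $\Delta(f)<\delta$.*

1. *Every window generator of width $L$ has deviation at least $c\sqrt{\delta/L}$ on one of these routes, which can be taken planar.*
2. *If $L\ge C$, some window generator of width $L$ has deviation at most $C(\delta+\sqrt{\delta/L})$ on all of them.*

*Proof.* We start with the estimate announced in Example 1. Suppose that an admissible path is within $r\le c$ of a translate of $S$ during $[k\pi,(k+1)\pi]$. By (3), its length is $\pi+O(r)$. By (2), its chord has norm at least $2-Cr^2$. The chord is also within $2r$ of $2e_1$, so
$$e_1\cdot\text{chord}\ge2-Cr^2.\tag{18}$$

Let $\tilde S$ be a polygonal interpolant within $\delta/(4L)$ of $S$, on an arbitrarily long interval. Put $f_j=\tilde S-j\delta e_1$ and $t_j=j\lceil L\rceil\pi$. Let $g_j$ equal $f_j$ until time $t_j+L$ and $f_{j+1}$ from time $t_j+L+1$, with the translation varying linearly in between. All of these are routes with $\Delta\le3\delta/4$.

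Suppose that the generator has deviation at most $r$ on all of them. We may assume $r\le c$. Let $a_j$ be the $e_1$-component of its error at time $t_j$ on the input $f_j$. Since $t_{j+1}-t_j\ge2L+1$, its errors on the input $g_j$ at times $t_j$ and $t_{j+1}$ have $e_1$-components $a_j$ and $a_{j+1}$.

Apply (18) to the output for $g_j$ on each semicircle between these times. The distance to a translate of $S$ is at most $r+\delta/L$, except on at most two semicircles, where it is at most $r+2\delta$. Summing gives
$$a_{j+1}-a_j\ge\delta-C(Lr^2+\delta^2).$$
We have $|a_j|\le r$ for arbitrarily many consecutive indices, so the right side cannot be positive. This proves statement 1.

For statement 2, use stages of length $\lfloor L/4\rfloor$, with the last one longer as before. On each union of two consecutive stages, choose an admissible path of deviation at most $\delta$ as a function of that part of the route. If there is only one stage, choose such a path on it directly. On the first and last stages, follow the only path available. On every other stage, pass from the earlier path to a translate of the later one by Remark 1. Then remove the offset, which is $O(\delta)$, in $\lfloor cL\rfloor$ equal parts by Lemma 1. Each part causes an excursion $O(\sqrt{\delta/L})$. $\blacksquare$

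For $C\le L\le1/\delta$, the best worst-case deviation of a window generator thus has order exactly $\sqrt{\delta/L}$. Reaching deviation $O(\delta)$ takes a window of order $1/\delta$, whereas the generator of Theorem 1 needs a constant preview.

## VII. Conclusions

For tolerances $\delta\le c\varepsilon^3$, a preview of $O(\varepsilon^{-4})$ turning radii is as good as knowing the whole route, up to a factor $1+\varepsilon$ in deviation and with no loss in curvature. A constant preview gives a constant factor on every route, up to any prescribed additive accuracy. No window generator of fixed width can offer either guarantee as the tolerance tends to zero.

We do not claim that the exponents $3$ and $4$ are optimal. The constants are large, and the lattice search costs far more than a convolution. Finding a cheap way to select the pose in step 2 of the rule is the main task left before the method can run on a small vehicle.
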